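# Iteratively reweighted ICP converges linearly to a strict local minimum for almost all data that cannot slide on a tame model

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative closest point algorithm is often made robust by iteratively reweighted least squares. We study the transformations produced by this algorithm in $\mathbb R^3$, with a fixed scale and no damping. The model and the criterion function are assumed to be tame (o-minimally definable). For almost all data, the transformations converge linearly to a strict local minimum, provided that the iterates and one cluster point satisfy a geometric no-sliding condition. On a closed connected analytic surface that is not a surface of revolution, it suffices that 119 weights stay bounded away from zero. Without the condition, an open set of data can lead to saddle points. On every closed tame $C^2$ surface we also prove convergence without any genericity assumption, provided that the weighted points stay uniformly non-collinear and the steps stay away from half-turns.

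**Keywords** Convergence · ICP · IRLS · M-estimation · Registration · Saddle point

## 1 Introduction

In rigid registration, measured points are rotated and translated until they fit a model. The task arises when scans are merged and when a manufactured part is compared with its design. The standard method is the iterative closest point (ICP) algorithm [4].

Bergström and Edlund [3] analysed a robust version, IRLS-ICP, whose weights come from an M-estimator. Their main theorem gives monotone convergence of the objective values, and stationarity when the iteration stalls. It gives no rate, and its proof does not show that the transformations converge. They expect a local minimum in general, but point out that saddle points are not excluded.

Descent and stationarity for IRLS have since been studied in [1,13], and for robust ICP in [16]. Peng and Vidal [14] obtain global sublinear rates of approach to stationarity. Pottmann et al. [15] analyse the local linear convergence of ordinary ICP near a minimizer.

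Convergence of a whole sequence usually follows from the Kurdyka–Łojasiewicz inequality and a sufficient decrease estimate [2]. That estimate is not automatic for ICP, since either half of an iteration may be degenerate. Noll [12] obtains it for alternating projections between disjoint sets under regularity assumptions, for example a reach larger than the gap.

Hu and Ye [9] prove generic linear convergence for least squares problems with a generic target vector. Lee et al. [10] prove almost sure avoidance of strict saddles for iteration maps with invertible derivative, and it is enough that preimages of null sets are null, see [11]. These results do not apply directly here. The model is fixed, perturbing the data need not remove degenerate stationary points, and an ICP step can collapse an open set into a null set.

We show that, for tame models and criterion functions, both difficulties have one geometric cause: all but boundedly many of the contributing points can slide along the model. Sliding is a known source of instability in ICP [7]. Theorem 1 states that if it is absent at the iterates and at one cluster point, then for almost all data the algorithm converges linearly to a strict local minimum. Corollary 1 gives conditions on the input that guarantee this for analytic surfaces and for point clouds. Theorem 2 allows sliding and proves convergence on closed tame $C^2$ surfaces, if enough weights stay positive and the steps avoid half-turns.

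## 2 Robust registration of point sets

Let $X\subset\mathbb R^3$ be nonempty and compact, with empty interior, and let $d(p)$ be the distance from $p$ to $X$. The criterion function $\varrho$ belongs to the class $\mathcal Q$ of [3]. Thus it is even, $C^1$, nondecreasing on $[0,\infty)$ and zero at zero. With $\psi=\varrho'$, the weight $w(r)=\psi(r)/r$ is bounded and nonincreasing for $r>0$, and is extended continuously to $r=0$.

The group $G$ of rigid motions $gx=Rx+t$ acts on configurations $P=(p_1,\dots,p_N)$. Given data $P^0$, we minimize
$$f(P)=\sum_{i=1}^N\varrho(d(p_i))$$
over the orbit $GP^0$. Local minima and Hessians of $f$ always refer to this orbit.

One IRLS-ICP step chooses closest points $y_i\in X$ to the $p_i$, sets $w_i=w(d(p_i))$, and replaces $P$ by $gP$, where $g$ minimizes
$$E(g)=\tfrac12\sum_i w_i|gp_i-y_i|^2 .$$
If all weights vanish, $P$ is kept. A *run* is a resulting sequence $P^0,P^1,\dots$, with ties broken arbitrarily. Where the next configuration is unique we call it $T(P)$.

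When some weight is positive, minimizing $E$ amounts to matching the weighted centroids and finding a top eigenvector of a symmetric $4\times4$ matrix [8]. The Hessian of $E$ at a minimizer is nonsingular exactly when that eigenvalue is simple. In that case the minimizer is unique and depends smoothly on the points and weights.

We assume throughout that $X$ and $\varrho$ are *tame*, meaning definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. This includes finite sets, meshes, NURBS models and compact analytic surfaces. It also includes the quadratic, Huber, Cauchy, Tukey and Welsch functions. We use the following facts [6].

- First-order constructions preserve tameness, and tame families of nonempty sets have tame selections.
- For each $k$, a tame map on an open set is $C^k$ on a dense open tame subset.
- A tame subset of a tame manifold is null if and only if it has empty interior, or equivalently lower dimension.
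- Tame maps do not increase dimension. The dimension of a tame family is at most that of its base plus the largest fibre dimension.
- If $Z$ is tame and nonempty, then $\dim(\overline Z\setminus Z)<\dim Z$.

Closest points are unique almost everywhere. We can therefore fix a dense open tame set $U\subset\mathbb R^3\setminus X$ on which the closest point map $\mathcal C$ is single-valued and $C^5$, with locally constant rank. We also require that, for $p\in U$, the function $w$ is $C^5$ near $d(p)$ and that $w,w'$ have constant signs there.

For $p\in U$ write
$$y=\mathcal C(p),\qquad r=d(p),\qquad p=y+rn .$$
Locally the image of $\mathcal C$ is a submanifold of dimension 0, 1 or 2, which we call a *vertex*, an *edge* or a *face*. The *ray* $(y,n)$ ranges over an open part of its unit normal bundle. Together with $r$, it gives local coordinates for $p$. In the three cases,
$$D\mathcal C=0,\qquad D\mathcal C=\frac{ee^{\mathrm T}}{1-r\,k\cdot n},\qquad D\mathcal C=\sum_{j=1}^2\frac{e_je_j^{\mathrm T}}{1-r\kappa_j},\tag{1}$$
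with positive denominators. Here $e,k$ are the unit tangent and curvature vector of the edge. The $e_j,\kappa_j$ are the principal directions and curvatures of the face, with $\partial_{e_j}n=-\kappa_je_j$.

Let $\mathfrak g$ be the six-dimensional space of rigid velocity fields $\zeta(x)=\Omega_\zeta x+b$, with $\Omega_\zeta$ skew. Fields with $\Omega_\zeta=0$ are translations. For a vector field $v$ put $u_v(p)=v(y)\cdot n$. This depends only on the ray, and it equals $v(p)\cdot n$ when $v\in\mathfrak g$.

A point $p\in U$ is a *contact point* if $w(r)>0$ and either $p$ projects to a face or $w'(r)<0$. A residual $r$ is *ordinary* if it has no neighbourhood on which $\psi$ is a linear combination of $1$, $w$ and $rw'$. By parity, this holds wherever $w$ agrees locally with a nonzero even analytic function on $\mathbb R$. So every $r>0$ is ordinary for the quadratic, Cauchy and Welsch functions. For the Huber and Tukey functions, every $r>0$ below the threshold is ordinary.

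**Definition** Let $v=R\zeta$, where $R$ is a rotation and $0\ne\zeta\in\mathfrak g$. The field $v$ *slides* at a contact point $p$ if the following two conditions hold.

1. The function $u_v$ is constant near $p$, and the constant is zero if $d(p)$ is ordinary.
2. If $v\notin\mathfrak g$ and $p$ projects to a face, then locally that face lies in a level set of a polynomial of degree two whose quadratic part is not definite.

A configuration is *loose* if some such field slides at all but at most 112 of its contact points. Otherwise it is *firm*.

For example, let $X$ be the boundary of a convex polytope. Suppose that the relative interior of each facet receives more than 112 contact points with ordinary residuals. A field witnessing looseness would be tangent to every facet plane. It would then vanish at every vertex, and hence everywhere. So the configuration is firm.

## 3 Convergence analysis

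Lemma 1 of [3] states that $\varrho(s)\le\varrho(r)+\frac12w(r)(s^2-r^2)$. Hence
$$f(P)-f(gP)\ \ge\ \tfrac12\sum_iw_i\big(d(p_i)^2-d(gp_i)^2\big)\ \ge\ E(\mathrm{id})-E(g).\tag{2}$$
Every run is bounded, because a step with a positive weight places a weighted centroid in the convex hull of $X$. By (2), the values $f(P^k)$ decrease and $E(\mathrm{id})-\min E\to0$.

Passing to a subsequence, we see that every cluster point has closest points for which the identity minimizes $E$. In particular it is *stationary*: for some choice of closest points, the identity is a critical point of $E$.

For $p\in U$ and $\zeta,\eta\in\mathfrak g$ define
$$\begin{aligned}
m_\zeta(p,g)&=w(r)\,\zeta(y)\cdot(gp-y),\qquad m_\zeta(p)=m_\zeta(p,\mathrm{id})=\psi(r)u_\zeta,\\
a_{\zeta\eta}(p)&=w(r)\,\zeta(y)\cdot\eta(p),\\
b_{\zeta\eta}(p)&=w(r)\,\zeta(p)\cdot D\mathcal C\,\eta(p)-rw'(r)\,u_\zeta u_\eta .
\end{aligned}$$
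Summing over the points gives $M(P,g)\in\mathfrak g^*$ and bilinear forms $A(P)$, $B(P)$. Write $M(P)=M(P,\mathrm{id})$. The functional $M(P,g)$ is the derivative of $E$ at $g$. Each form $b$ is symmetric and positive semidefinite.

Differentiating $m_\zeta(p)=w(r)\zeta(p)\cdot(p-y)$ gives
$$\eta\cdot\nabla m_\zeta=a_{\zeta\eta}-b_{\zeta\eta}.\tag{3}$$
Thus, at a stationary $P\in U^N$, the Hessian of $E$ is $A$ and that of $f$ is $A-B$.

We shall twice use the following fact.

**(K)** If a $C^1$ family of symmetric forms has constant rank and $\eta$ lies in its kernel at one point, then its value on $(\eta,\eta)$ has zero derivative at that point.

To see this, extend $\eta$ to a $C^1$ field of kernel vectors and differentiate.

**Lemma 1** *Let $\{Z_\theta\}$ be a tame family of subsets of $\mathbb R^3$ with empty interior, with a parameter set of dimension $m$. For $P$ outside a tame null set, no $Z_\theta$ contains more than $m$ of the points $p_i$.*

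*Proof* The $(m+1)$-tuples lying in a common $Z_\theta$ form a set of dimension at most $m+2(m+1)<3(m+1)$. □

In particular, for almost all data, at most six points lie outside $U$ in any pose.

The next two lemmas show that certain local identities force sliding.

**Lemma 2** *Let $p$ be a contact point and let $\zeta,\eta\in\mathfrak g$ with $\eta\neq0$.*

*(a) If $m_\eta(\cdot,g)$ is constant near $p$ and $R$ is the rotation of $g$, then $R^{\mathrm T}\eta$ slides at $p$.*

*(b) If $\eta$ is not a translation and $a_{\eta\eta}+m_\zeta$ is constant near $p$, then $\eta$ slides at $p$.*

*Proof* Both identities have the form
$$w(r)\big(\alpha(y)+r\,u_v\big)=c\tag{4}$$
with an affine field $v$. Since $r$ varies independently of the ray, $\alpha$ and $u_v$ are constant. If $u_v\ne0$, then $\psi$ is a combination of $1$ and $w$, so $r$ is not ordinary.

At an edge or vertex, $n$ can move along an arc of a great circle with $y$ fixed. A linear function that is constant on such an arc vanishes there. So $u_v=0$, and then $w'<0$ forces $\alpha=0$.

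In (a), $v=R^{\mathrm T}\eta$ and $\alpha(y)=\eta(y)\cdot(gy-y)$. The quadratic part of $\alpha$ is $y\cdot R^{\mathrm T}\Omega_\eta y$. It vanishes on $\ker\Omega_\eta$, and it is nonzero unless $v\in\mathfrak g$. Both sliding conditions follow.

In (b), $\alpha=|\eta(y)|^2$ and $v=\zeta-\Omega_\eta\eta$. At an edge or vertex we get $\eta(y)=0$. A face on which $|\eta|$ is constant lies in a circular cylinder about the axis of $\eta$, and $\eta$ is tangent to that cylinder. In either case $u_\eta=0$. □

**Lemma 3** *Let $b_{\eta\eta}+m_\zeta$ be constant near a contact point $p$, with $\eta\ne0$. If $\eta$ is not a translation, it slides at $p$. If $\eta$ is a translation, then $\zeta=0$ or $\zeta$ slides at $p$.*

*Proof* Call the constant $c$ and put $u=u_\eta$, $\Omega=\Omega_\eta$, $\lambda=-rw'/w\ge0$ and $\gamma=c/w$. Then
$$H+\lambda(r)u^2=\gamma(r),\qquad r\gamma'=\lambda\gamma,\tag{5}$$
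where $H=\eta(p)\cdot D\mathcal C\,\eta(p)+ru_\zeta$. By (1), $H$ is rational in $r$ on each ray.

If $u^2$ is not constant, comparing two rays shows that $\lambda$ and $\gamma$ are rational. Then (5) holds between rational functions, and the poles of $H$ lie in a finite set independent of the ray.

*Vertices and edges.* Here $\lambda>0$. Suppose that $u\not\equiv0$. For suitable fixed $y$, move $n$ along an arc of a great circle on which $u\not\equiv0$. On this arc $u^2$ has a nonzero second harmonic, so by (5) $H$ is not affine in $n$. At a vertex $H=ru_\zeta$ is linear in $n$, a contradiction.

At a point of an edge with $k\ne0$, the possible pole $1/(k\cdot n)$ varies with $n$ and must cancel. This gives
$$H=(e\cdot\eta(y))^2(1-r\,k\cdot n)+ru_\zeta ,$$
which is affine in $n$. So the edge is straight wherever $u(y,\cdot)\not\equiv0$.

Move along it by $y\mapsto y+se$ with $n$ fixed. The coefficient of $s^2$ in (5) is $\lambda(n\cdot\Omega e)^2$, so $n\cdot\Omega e=0$. Then $e\cdot\eta(p)=e\cdot\eta(y)$, and $H$ is again affine in $n$, a contradiction.

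Thus $u\equiv0$ and $\eta$ slides. If $\eta$ is a translation, it is tangent to a straight edge. The identity then has the form (4) with $v=\zeta$, which gives the assertion about $\zeta$.

*Faces.* Put $\eta_j=e_j\cdot\eta(y)$, and let $u_j$ be the derivative of $u$ along $e_j$ on the face. Then $u_j=-\kappa_j\eta_j-e_j\cdot\Omega n$, so
$$e_j\cdot\eta(p)=(1-r\kappa_j)\eta_j-ru_j,\qquad H=\sum_j\frac{(e_j\cdot\eta(p))^2}{1-r\kappa_j}+ru_\zeta .\tag{6}$$
If $u_j=0$, the $j$th term equals $(e_j\cdot\eta(y))(e_j\cdot\eta(p))$.

We claim that $u$ is constant. Otherwise pass to a connected piece where $\nabla u\ne0$ and which is either free of umbilics or totally umbilic. In the latter case it is planar or spherical, and we take $e_1$ along $\nabla u$. We may assume that each $u_j$ vanishes everywhere or nowhere.

If $u_j\ne0$ and $\kappa_j\ne0$, then $H$ has a pole at $1/\kappa_j$. So $\kappa_j$ is constant whenever $u_j\ne0$. After renumbering there are two cases.

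*Case 1: $u_1\ne0$ and $\kappa_1\equiv0$.* The piece is ruled by lines $y+se_1$, along which $n,e_1,e_2$ are constant. On such a line the first term in (6) is constant and $u_\zeta$ is affine in $s$. Either $\kappa_2$ is constant or $u_2\equiv0$. In both situations the second term is a polynomial of degree at most two in $s$, with nonnegative coefficient of $s^2$.

The coefficient of $s^2$ in $\lambda u^2$ is $\lambda u_1^2\geq 0$. Hence $\lambda\equiv0$ and $\gamma$ is constant. But by (6), $H/r^2$ has a positive limit as $r\to\infty$. This contradicts (5).

*Case 2: Case 1 does not occur for either direction, $u_1\ne0$, and $\kappa_1\equiv\kappa\ne0$.* A surface in $\mathbb R^3$ cannot have two distinct nonzero constant principal curvatures, so $u_2\equiv0$.

Along an $e_1$-curve, both the centre $o=y+n/\kappa$ and $e_2$ are constant. Without umbilics this holds because $o$ has rank one and its image curve has tangent $e_2$. On a sphere it holds because the gradient curves of $u=n\cdot\eta(o)$ are great circles.

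Choose axes so that $n=(\cos\theta,\sin\theta,0)$ and $u=\alpha\cos\theta$ on this curve, with $\alpha\ne0$. Put $z=1-r\kappa$, so that $p=o-(z/\kappa)n$. Then
$$e_1\cdot\eta(p)=-\alpha\sin\theta+z\omega,\qquad e_2\cdot\eta(p)=\beta+z\ell(\theta).$$
Here $\omega,\beta$ are constants, and both $\ell$ and $u_\zeta$ are linear combinations of $\cos\theta$ and $\sin\theta$. Thus (5) is an identity of trigonometric polynomials. Averaging it over $\theta$ and $\theta+\pi$ gives
$$\frac{\alpha^2\sin^2\theta}{z}+z\big(\omega^2+\ell(\theta)^2\big)+\beta^2+\lambda\alpha^2\cos^2\theta=\gamma .$$

Taking $\theta=\pi/2$ shows that the rational function $\gamma$ is finite and positive at $r=0$. Comparing with $\theta=0$ gives $\lambda=1/z+Cz$ for a constant $C$. But $\lambda=r\gamma'/\gamma$ vanishes at $r=0$, which requires $C=-1$. It is also bounded at infinity, which requires $C=0$. This contradiction proves the claim.

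With $u$ constant, (5) and (6) show that $\eta_1^2+\eta_2^2$ and $u_\zeta-\sum_j\kappa_j\eta_j^2$ are constant. In particular $|\eta|$ is constant on the face. If $\eta$ is not a translation, then $u=0$ as in Lemma 2(b).

If $\eta$ is a translation, then $\kappa_j\eta_j=-u_j=0$. So $u_\zeta$ is constant and
$$(\eta_1^2+\eta_2^2)\,w+u_\zeta\psi-u^2rw'=c .$$
For an ordinary residual this forces $u_\zeta=0$. □

**Lemma 4** *For almost every $P^0$, each firm stationary $P\in GP^0$ lies in $U^N$, and both $A(P)$ and $A(P)-B(P)$ are nonsingular.*

*Proof* For $g\in G$ and $\phi=a_{\eta\eta}+m_\zeta$, consider the set of $p$ such that either $gp\notin U$, or $gp$ is a critical point of $\phi$ near which $\phi$ is not constant. These sets form a tame family with 18 parameters, and they have empty interior.

By Lemma 1 there is a tame $G$-invariant set $\mathcal G$ of full measure with the following property. If $P\in\mathcal G$ and all its points in $U$ are critical for $\phi$, then $\phi$ is constant near all but 18 of them.

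Take $\eta=0$ and apply Lemma 2(a) to $m_\zeta$. It follows that, at a firm $P\in\mathcal G$, the derivative of $\sum_{p_i\in U}m(p_i)$ with respect to the points in $U$ maps onto $\mathfrak g^*$.

*Points outside $U$.* Let $y$ be a closest point to $p$. Then $(p,y)$ lies in the closure of the graph of $\mathcal C|_U$. Indeed, if $p\ne y$, every point strictly between them has $y$ as its only closest point, and can be approximated from $U$. If $p=y$, we approximate $p$ itself. The pairs with $p\notin U$ therefore form a set of dimension at most two.

Consider firm stationary configurations in $\mathcal G$ with exactly $j\ge1$ points outside $U$. Once their $j$ pairs are fixed, the other points satisfy six independent equations. These configurations have dimension at most $2j+3(N-j)-6\le3N-7$. The union of their orbits is null.

*The Hessian of $f$.* The set $\mathcal S$ of $P\in U^N$ with $M(P)=0$ and $DM(P)$ onto is a manifold of dimension $3N-6$. By Sard's theorem, almost every $P^0$ is a regular value of the map $G\times\mathcal S\to\mathbb R^{3N}$, $(g,P)\mapsto gP$. Its orbit is then transversal to $\mathcal S$. By (3), this means that $A-B$ is nonsingular at each intersection.

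*The Hessian of $E$.* It remains to show that the firm points of $\mathcal S\cap\mathcal G$ with singular $A$ form a set of dimension less than $3N-6$. Otherwise this set contains an open part of $\mathcal S$ on which $A$ has constant rank.

At a point of that part, take $0\ne\eta\in\ker A$. It is not a translation, since $A$ is positive on translations. By (K) and the Lagrange multiplier rule, there is $\zeta$ such that every $p_i$ is critical for $a_{\eta\eta}+m_\zeta$. By Lemma 2(b), $\eta$ slides at all but 18 contact points. This contradicts firmness. □

Let $\mathcal O\subset U^N$ be the open tame set of configurations near which $T$ is single-valued and a local $C^1$ diffeomorphism.

**Lemma 5** *Almost every firm configuration belongs to $\mathcal O$.*

*Proof* Otherwise there is a nonempty open set $W\subset U^N$ of firm, non-collinear configurations disjoint from $\mathcal O$. After shrinking $W$, we have a $C^1$ choice $g(P)$ of minimizers of $E$.

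*Step 1: reduction to 112 sums.* Put $\Phi_0(p)=w(r)\,(1,y)\otimes(1,p)\in\mathbb R^{16}$. Let $\Phi(p)\in\mathbb R^{112}$ consist of $\Phi_0$ and its derivatives along a basis of $\mathfrak g$. Put $s(P)=\sum_i\Phi(p_i)$. Since $\zeta(y)\cdot y$ is linear in $y$, we can write
$$M(P,g)=\mathbf M_g\,s(P),\qquad -\frac{d}{d\tau}\Big|_{\tau=0}M(e^{\tau\eta}P,\,ge^{-\tau\eta})=\mathbf B_g(s(P))(\cdot,\eta).$$
Both $\mathbf M$ and $\mathbf B$ are linear in $s$ and polynomial in $g$. By (3), $\mathbf B_{\mathrm{id}}(\Phi(p))=b(p)$.

Shrink $W$ so that every partial sum $\sum_{i\in I}\Phi(p_i)$ has constant rank. Starting from all indices, repeatedly delete an index whose removal lowers the rank. After at most 112 deletions we reach a set $J$ in which no removal lowers it.

Fix $\bar P\in W$, and put $\bar s=s(\bar P)$ and $V=\sum_{j\in J}\operatorname{im}D\Phi(\bar p_j)$. If we move only the point $p_j$, with $j\in J$, the other images still span $V$ and the total rank is unchanged. Hence $\operatorname{im}D\Phi(p)\subset V$ near $\bar p_j$, and
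$$\Phi(p)-\Phi(\bar p_j)\in V\qquad\text{for $p$ near $\bar p_j$, } j\in J.\tag{7}$$
So $s$, as a function of the points indexed by $J$, is locally a submersion into $\bar s+V$.

*Step 2: uniqueness of the step.* For every $g\in G$, the map $\mathbf M_g|_V$ is onto $\mathfrak g^*$. Otherwise, by (7), some $m_\eta(\cdot,g)$ with $\eta\ne0$ would be constant near every $\bar p_j$, $j\in J$. Lemma 2(a) would then make $\bar P$ loose.

Differentiating $\mathbf M_{g(P)}s(P)=0$ now shows that the Hessian of $E$ at $g(\bar P)$ is onto, hence nonsingular. As $\bar P$ was arbitrary, $T(P)=g(P)P$ is single-valued and $C^1$ on $W$. So $DT$ is singular throughout $W$.

A kernel vector of $DT(P)$ is tangent to the orbit, and thus has the form $(\eta(p_i))_i$. The points are not collinear, so $g(e^{\tau\eta}P)$ agrees with $g(P)e^{-\tau\eta}$ to first order. Differentiating $M(e^{\tau\eta}P,g(e^{\tau\eta}P))=0$ gives
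$$\det\mathbf B_{g(P)}(s(P))=0\qquad(P\in W).\tag{8}$$

*Step 3: continuation to the identity.* By Step 2,
$$\mathcal V=\{(g,s)\in G\times(\bar s+V):\mathbf M_gs=0\}$$
is an affine bundle over $G$, and hence a connected analytic manifold. By Step 1 and the implicit function theorem, each of its points near $(g(\bar P),\bar s)$ has the form $(g(P),s(P))$ with $P\in W$. By (8), the analytic function $\det\mathbf B_g(s)$ vanishes on all of $\mathcal V$.

In particular, $\mathbf B_{\mathrm{id}}(s)$ is singular on the nonempty affine space
$$\mathcal A=\{s\in\bar s+V:\mathbf M_{\mathrm{id}}s=0\}.$$
It is symmetric there, because $\bar s+V$ lies in the span of $\Phi(U)$.

Take a nonzero kernel vector $\eta$ at a point of $\mathcal A$ where the rank is maximal. By (K), the affine function $\mathbf B_{\mathrm{id}}(s)(\eta,\eta)$ vanishes on $\mathcal A$. So, for some $\zeta\in\mathfrak g$,
$$\mathbf B_{\mathrm{id}}(s)(\eta,\eta)+(\mathbf M_{\mathrm{id}}s)(\zeta)=0\qquad(s\in\bar s+V).\tag{9}$$
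By (7), $b_{\eta\eta}+m_\zeta$ is constant near each $\bar p_j$, $j\in J$. Lemma 3 and firmness imply that $\eta$ is a translation and $\zeta=0$.

Now (9) gives $\sum_ib_{\eta\eta}(\bar p_i)=0$. All terms are nonnegative, so $b_{\eta\eta}$ vanishes near each $\bar p_j$, $j\in J$. At a contact point on an edge or vertex, this would make $\eta$ both tangent and normal, which is impossible. Every contact point indexed by $J$ therefore projects to a face perpendicular to $\eta$. Any nonzero translation perpendicular to $\eta$ slides at all these points, contradicting firmness. □

**Theorem 1** *Let $X$ and $\varrho$ be tame and as in Section 2. For Lebesgue almost every $P^0\in\mathbb R^{3N}$, every run of IRLS-ICP has the following properties.*

*(a) If it has a firm cluster point $P^*$, then $P^*$ is a nondegenerate stationary point, and there are $C>0$ and $q\in(0,1)$ such that*
$$|P^k-P^*|\le Cq^k,\qquad 0\le f(P^k)-f(P^*)\le Cq^{2k}.$$
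*The rotations and translations converge at the same linear rate.*

*(b) If in addition all iterates are firm, then no ties occur and the Hessian of $f$ at $P^*$ is positive definite. Thus $P^*$ is a strict local minimum.*

*Proof* (a) By Lemma 4, $P^*\in U^N$ and both $A$ and $A-B$ are nonsingular there. The identity minimizes $E$ at $P^*$. So $T$ is single-valued and $C^1$ near $P^*$, and $T(P^*)=P^*$. Uniqueness of the minimizer implies that the points are not collinear, so the orbit is diffeomorphic to $G$.

All cluster points are stationary, so some closed ball about $P^*$ contains no other cluster point. Choose a smaller open ball that $T$ maps into the first. Only finitely many iterates lie between the two balls, so the run eventually stays in the smaller one. Hence $P^k\to P^*$.

Put $\Delta_k=f(P^k)-f(P^*)$. The functions $E$ have uniformly bounded first and second derivatives near the identity, and their gradient at the identity is $M(P^k)$. By (2) and nondegeneracy, for large $k$,
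$$\Delta_k-\Delta_{k+1}\ge c_1|M(P^k)|^2\ge c_2|P^k-P^*|^2\ge c_3\Delta_k$$
with positive constants. Both estimates follow.

(b) We follow the null-set argument of [10,11], with Lemma 5 supplying the invertibility it needs.

Differentiating $M(P,g(P))=0$ shows that $DT(P^*)$ acts on the tangent space of the orbit as $A^{-1}B$. The form $A$ is positive definite. So if $A-B$ is not positive definite, then $DT(P^*)$ has an eigenvalue greater than one.

Consider any fixed point near which $T$ is $C^1$ and at which its derivative $L$ has such an eigenvalue. Split $\mathbb R^{3N}=Y\oplus Y'$ into $L$-invariant subspaces, where $Y$ belongs to the eigenvalues of modulus greater than one. Choose norms so that $L$ expands $Y$ by at least $\mu$ and has norm at most $\mu'$ on $Y'$, where $1<\mu'<\mu$. Use the maximum of the two norms. Take a closed ball about the fixed point on which $T-L$ has Lipschitz constant at most $\varepsilon=(\mu-\mu')/3$.

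Suppose that two points of the ball differ by $\delta$, with $|\delta_Y|\ge|\delta_{Y'}|$. Their images satisfy the same inequality, and $|\delta_Y|$ grows by a factor of at least $\mu-\varepsilon>1$. So the closed set of points that stay in the ball forever meets each translate of $Y$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all these fixed points. Let $Z_0$ be the union of the corresponding null sets and of the firm configurations outside $\mathcal O$. It is null by Lemma 5. The sets $Z_{j+1}=\{P\in\mathcal O:T(P)\in Z_j\}$ are null as well.

If $P^0\notin\bigcup_jZ_j$ and all iterates are firm, then by induction every iterate lies in $\mathcal O\setminus\bigcup_jZ_j$. The run has no ties and cannot converge to a fixed point of the kind just considered. □

Firmness can often be guaranteed in advance. We use the condition
$$(\mathrm H_m)\qquad N\ge m,\ \text{ and either } w>0 \text{ everywhere or } f(P^0)<(N-m+1)\sup\varrho .$$
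It implies that, at every iterate and cluster point, at least $m$ weights are bounded below by a fixed positive number. If $w>0$, this follows from boundedness of the run. Otherwise choose $r_0$ with $f(P^0)/(N-m+1)<\varrho(r_0)<\sup\varrho$. Then at least $m$ residuals are always below $r_0$, and $w(r_0)>0$.

A *closed surface* below is a compact embedded surface without boundary.

**Corollary 1** *Let $\varrho\in\mathcal Q$ be tame. For almost every $P^0$ satisfying one of the following assumptions, IRLS-ICP converges linearly to a strict local minimum.*

*(i) $X$ is a closed connected real-analytic surface that is not a surface of revolution, and $(\mathrm H_{119})$ holds.*

*(ii) $X$ is finite, $w$ is strictly decreasing where it is positive, $N\ge119$, and*
$$f(P^0)<\sum_{i\in I}\varrho\big(\operatorname{dist}(p_i^0,L)\big)$$
*for every line $L$ and every index set $I$ of size $N-118$.*

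*Proof* We may assume that at most six points lie outside $U$ in any pose. Suppose that an iterate or cluster point is loose, with sliding field $v$.

(i) There are at least 113 contact points, all projecting to faces, so $v$ slides at one of them.

Suppose first that $v\notin\mathfrak g$. By analyticity, $X$ lies in a level set of a polynomial of degree two whose quadratic part vanishes in some direction. Every line in that direction through the region enclosed by $X$ meets $X$ at least twice. The polynomial is affine on such a line, so it takes the level value on the whole line. It is therefore constant, a contradiction.

So $v\in\mathfrak g$. Its normal component is constant on $X$ by analyticity, and zero by the divergence theorem. Thus $X$ is invariant under a one-parameter group of rigid motions. By compactness these are rotations about an axis, which was excluded.

(ii) Sliding at a vertex $y$ means that $v(y)=0$, and the zeros of $v$ lie on a line $L$. For all but 118 indices, either $y_i\in L$, or $w_i=0$ and $\varrho(d(p_i))=\sup\varrho$. In both cases $\varrho(d(p_i))\ge\varrho(\operatorname{dist}(p_i,L))$. Moving $L$ back to the initial pose contradicts $f(P)\le f(P^0)$.

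Theorem 1 now applies. □

For the quadratic, Huber, Cauchy and Welsch functions, part (i) needs only $N\ge119$. It requires neither a good initial pose nor any bound on the outliers. Part (ii) asks that the initial fit be better than every fit of the data to a line after 118 points are discarded.

## 4 Smooth surfaces

Spheres and tori allow sliding everywhere, and exceptional data are not covered by Theorem 1. For smooth surfaces we can still prove convergence, because the two halves of an iteration compensate for each other's degeneracy.

We use the Kurdyka–Łojasiewicz inequality of [5] in the following form. Let $F$ be tame and locally Lipschitz, let $F_*\in\mathbb R$, and fix a compact subset of the domain. There are $\varepsilon>0$ and a continuous, increasing, concave function $\varphi$ on $[0,\varepsilon)$, which is $C^1$ away from zero and has $\varphi(0)=0$, such that
$$\varphi'(F(x)-F_*)\,|x^*|\ge1$$
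whenever $x$ lies in the compact set, $0<F(x)-F_*<\varepsilon$, and $x^*$ is a Clarke subgradient at $x$. We apply it on $G$ through finitely many semialgebraic charts.

**Theorem 2** *Let $X$ be a closed tame $C^2$ surface and let $\varrho\in\mathcal Q$ be tame.*

*(a) Suppose that $(\mathrm H_m)$ holds for some $m$ such that no $m$ data points are collinear. Let $\theta_k\in[0,\pi]$ be the rotation angle of step $k$. Every run with $\limsup\theta_k<\pi$ satisfies $\sum_k|P^{k+1}-P^k|<\infty$ and converges to a stationary configuration.*

*(b) For almost every $P^0$ satisfying $(\mathrm H_{11})$, every run satisfies the assumptions of (a).*

*Proof* (a) Consider a step $q_i=gp_i$ with angle $\theta\le\bar\theta<\pi$. Constants below are positive and independent of the step. Let $\delta_i=q_i-p_i$, and let $\delta_i^\top$ be its part tangent to $X$ at $y_i$. Put
$$D^2=\sum w_i|\delta_i|^2,\qquad D_\top^2=\sum w_i|\delta_i^\top|^2,\qquad \Gamma=E(\mathrm{id})-E(g)\ge0 .$$

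On $X$, the function $|q_i-y|^2$ has gradient $-2\delta_i^\top$ at $y_i$, and uniformly bounded first and second derivatives in local graph coordinates. A short descent step gives $d(q_i)^2\le|q_i-y_i|^2-2c|\delta_i^\top|^2$. By (2),
$$f(P)-f(gP)\ge\Gamma+cD_\top^2.\tag{10}$$

Let $K=(R-I)(R+I)^{-1}$. It is skew, has norm $\tan(\theta/2)$, and satisfies $(I+K)(I-R^{\mathrm T})=2K$. Hence $x\mapsto(I+K)(x-g^{-1}x)$ belongs to $\mathfrak g$. With $\nu_i=p_i-y_i$, optimality of $g$ in this direction reads
$$\sum w_i\,(I+K)\delta_i\cdot(\delta_i+\nu_i)=0 .$$
Combining this with $2\Gamma=-\sum w_i(|\delta_i|^2+2\delta_i\cdot\nu_i)$ gives
$$D^2=2\Gamma-2\sum w_i\,K\delta_i\cdot\nu_i=2\Gamma-2\sum w_i\,K\delta_i^\top\cdot\nu_i .\tag{11}$$
The last equality holds because $\nu_i$ and $\delta_i-\delta_i^\top$ are both normal to $X$, and $K$ is skew.

By $(\mathrm H_m)$, three non-collinear points have weights bounded below. Their displacements control the motion, and there are only finitely many triples. So $\|K\|\le CD$ and $|gP-P|\le CD$.

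Now (11) gives $D^2\le2\Gamma+CDD_\top$, and hence $D^2\le4\Gamma+C^2D_\top^2$. With (10),
$$f(P^k)-f(P^{k+1})\ge c\,|P^{k+1}-P^k|^2\tag{12}$$
for all large $k$.

The rest is the standard argument of [2]. Up to an additive constant, $E$ touches $f$ from above, so $\nabla E(\mathrm{id})$ is a Clarke subgradient of $f$. By optimality of $g$, its value on $\zeta$ is $-\sum w_i\zeta(y_i)\cdot\delta_i$. Its norm is therefore at most $C|P^{k+1}-P^k|$.

Put $\Delta_k=f(P^k)-\lim_jf(P^j)$. If some $\Delta_k$ vanishes, the run is eventually constant by (12). Otherwise, for large $k$,
$$\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge\varphi'(\Delta_k)(\Delta_k-\Delta_{k+1})\ge c\,|P^{k+1}-P^k| .$$
Summation proves (a).

(b) For almost all data no eleven points are collinear. Suppose that $\theta_k\to\pi$ along a subsequence, and pass to limits $P,g,y_i,w_i$. Both $g$ and the identity minimize the limiting $E$. So $g$ fixes the weighted centroid, and is a half-turn about a line $L$.

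Also $f(gP)=f(P)$, so equality holds throughout (2). Thus $y_i$ is closest to both $p_i$ and $gp_i$ whenever $w_i>0$. For such an index, both points lie on the normal line at $y_i$. If they are distinct, their midpoint belongs to $L$. It also lies on the segment from $y_i$ to one of the two points, short of that point, so $y_i$ is its only closest point.

At least eleven points therefore lie in the set $Z_L$, defined as the union of $L$ and the normal lines at the closest points of those $x\in L$ whose closest point is unique. This tame set has dimension at most two. The family $\{h^{-1}Z_L\}$, with $h\in G$ and $L$ a line, has ten parameters. By Lemma 1, $P^0$ belongs to a null set. □

## 5 Examples

The first example shows that the conclusion of Theorem 1(b) fails without a hypothesis such as firmness, for every $N\ge3$.

Use Tukey's function with threshold 1. Let $n_1,n_2,n_3$ be unit vectors at mutual angles of $120^\circ$ in the horizontal plane $\Pi$, and let $e$ be the vertical unit vector. For a small $\varepsilon>0$, let $X$ consist of the three points $n_j/2$ and the three patches
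$$\{(1.1-z^2)n_j+s\,e\times n_j+ze:\ |s|,|z|\le\varepsilon\}.$$
Let $p_j$ be $n_j$ rotated by $45^\circ$ about $e$. Place any further data points at distance greater than 10 from the origin. Their weights remain zero in what follows.

The distance from $p_j$ to $n_j/2$ is less than $0.74$, and its distance to the rest of $X$ exceeds $0.8$. The first step therefore moves $p_j$ to $n_j$. Its closest point is then $1.1n_j$, and the configuration is a fixed point.

Under a small rotation by $\theta$ and a translation $t$ within $\Pi$, the objective is, up to a constant,
$$\sum_j\varrho(1.1-\cos\theta-n_j\cdot t).$$
This has positive definite Hessian at zero. A vertical translation by $z$ reduces each residual to at most $0.1-z^2$. So the fixed point is a strict saddle.

Now perturb the data slightly and arbitrarily. The three closest points in the first step are unchanged, and the minimizer of $E$ is unique. Reflecting the fitted triangle in $\Pi$ gives another rigid image of that triangle with the same value of $E$. So the fitted triangle lies in $\Pi$. By the symmetry of $X$, the same holds in all later steps near the fixed point.

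For the unperturbed data, the derivative $A^{-1}B$ restricted to motions within $\Pi$ has its eigenvalues in $[0,1)$. The restricted map is thus a local contraction, and this persists under perturbation. The perturbed run converges to a nearby fixed point, which is still a strict saddle. Hence an open set of data leads to saddle points.

The second example explains why looseness must allow some exceptional points. Let $X$ be the union of a sphere and a distant surface as in Corollary 1(i). Suppose that $N-1$ contact points project to the sphere and the last one projects to the other surface. No field slides at the last point. Yet $f$ is unchanged by small rotations about the line joining that point to the centre of the sphere. Every stationary configuration of this kind is therefore degenerate.

## 6 Discussion

For tame models and criterion functions, Theorem 1 confirms the expectation in [3] that IRLS-ICP reaches a local minimum, for almost all data and as long as sliding does not occur. It also gives a linear rate. Section 5 shows that the expectation is false without a further condition.

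The numbers 112 and 119 come from counting the components of $\Phi$, and we have not tried to minimize them. The rate depends on the data, and the minimum need not be global. For surfaces of revolution we obtain convergence from Theorem 2, but neither a linear rate nor minimality. All results allow any fixed scaling of the residuals. They do not cover the continually decreasing scale in Algorithm 2 of [3].
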